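# A COMPLEXITY DICHOTOMY FOR STRICT LOCAL DUALITY OF POLYNOMIAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a Karush-Kuhn-Tucker triple a strict simultaneous solution if it is a strict local solution of both a nonlinear program and its Wolfe dual. We show that there is at most one when the constraints are quadratic, convex or not, and the objective has a nonpositive fourth derivative along every line. If the objective is also a polynomial of bounded degree and this derivative is minus a sum of squares, as it is for every cubic, then the solution, when it exists, is obtained from one semidefinite program of polynomial size.

For programs built from arbitrary cubic objective terms, arbitrary quadratic constraint terms and a fixed finite list of further polynomials, we prove a dichotomy. If the list obeys the two conditions for uniqueness, a strict simultaneous solution with given bounds on its norm and inverse Hessian can be approximated in polynomial time. For every other list this task is NP-hard.

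The semidefinite program also yields a local minimizer, strict or not, of any quartic that has one and whose quartic part is minus a sum of squares. Yet it is NP-hard to decide whether such a quartic has a positive semidefinite Hessian anywhere.

AMS Subject Classifications: 90C30, 90C46, 90C22, 90C60

Key Words: Local duality, Wolfe dual, semidefinite programming, complementarity, computational complexity

## 1. Introduction

Associated with the nonlinear program

$$\text{(P)}\qquad \underset{x}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad g(x)\le 0,\ \ h(x)=0$$

is the dual program of Wolfe [17]

$$\text{(D)}\qquad \underset{(x,u,v)}{\text{maximize}}\ \ L(x,u,v)\quad\text{subject to}\quad \nabla_xL(x,u,v)=0,\ \ u\ge 0 .$$

Here $f$, $g$ and $h$ map $R^n$ into $R$, $R^m$ and $R^q$, and $L:=f+u^Tg+v^Th$. Without convexity, a local solution of one problem need not solve the other. Fujiwara, Han and Mangasarian [5] showed, under second order and regularity assumptions, that the Karush-Kuhn-Tucker (KKT) triples which solve both locally are those where $\nabla_{xx}L$ is positive definite; see also [7]. Their result tests a given point. We ask how many such points a program can have, and whether they can be found without a starting guess.

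In Section 2 we prove that at most one KKT triple is a strict local solution of both problems, provided the constraints are quadratic and $f$ has a nonpositive fourth derivative along every line (Theorem 2.5). No convexity, constraint qualification or second order condition is assumed.

In Section 3 we assume in addition that $f$ is a polynomial and that this derivative is minus a sum of squares. The triple, if it exists, can then be read from any optimal solution of one semidefinite program, whose size is polynomial for bounded degree (Theorem 3.3). This covers every cubic objective under any number of nonconvex quadratic constraints. It follows from a result on polynomial complementarity problems (Theorem 3.1). For affine constraints and $\deg f\le 4$ we also treat singular Hessians (Theorem 3.4).

In Section 4 we consider classes of programs generated by cubic objectives, quadratic constraints and finitely many further polynomials. In such a class, a solution with given bounds on its norm and inverse Hessian can be approximated in polynomial time if the hypotheses of Section 2 hold, and the task is NP-hard otherwise (Theorem 4.2). This dichotomy involves no sum of squares assumption. Solving (P) and (D) together is essential: even for quadratic data, it is NP-hard to decide whether some KKT triple strictly solves a prescribed one of the two (Proposition 4.3).

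The closest earlier work is that of Ahmadi and Zhang [1], who find local minimizers of unconstrained cubics by semidefinite programming. They also proved that local minimization is NP-hard for general quartics and for quadratic programs [2]; quadratic programs with one negative eigenvalue are treated in [18]. Theorem 3.4 contains their semidefinite description of the second order points of a cubic, and its use of relative interiors follows them. For quadratic $f$, $g$ and $h$, a positive definite Hessian certifies global optimality, and exactness of Shor's relaxation [16] is classical. Our solutions need not be global. For general polynomials, Nie [13] adds Hessian constraints to a hierarchy of relaxations, whereas we use one relaxation of prescribed order.

Our sum of squares condition is modelled on sos-convexity [8,11]. Juditsky and Nemirovski [9] reduce suitably representable monotone variational inequalities to conic programs. Dvijotham, Low and Chertkov [4] solve the quadratic power flow equations on a convex region where they are monotone. In our setting the corresponding region can be disconnected, and it is NP-hard to decide whether it is nonempty (Proposition 3.5).

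We write $\lambda=(u,v)$, $z=(x,\lambda)\in R^N$ and $H(z):=\nabla_{xx}L(z)$. The norm $|\cdot|$ is Euclidean, and $\succeq$, $\succ$ denote the semidefinite and definite orders. "Quadratic" and "cubic" mean of degree at most two and three. A polynomial is *sos* if it is a sum of squares of polynomials. The $k$th derivative of $t\mapsto f(x+td)$ at $t=0$ is $D^kf(x)[d]$. The dual of a cone $K$ is $K^*:=\{s\mid s^Tz\ge0\ \text{for all } z\in K\}$.

## 2. Uniqueness of strict simultaneous solutions of the primal and dual problems

Put

$$F(z):=(\nabla_xL(z),\,-g(x),\,-h(x)),\qquad K:=R^n\times R^m_+\times R^q. \tag{2.1}$$

The KKT triples of (P) are the solutions of the complementarity problem

$$z\in K,\qquad F(z)\in K^*,\qquad z^TF(z)=0. \tag{2.2}$$

The symmetric part of the Jacobian of $F$ is the block diagonal matrix $\operatorname{diag}(H(z),0)$.

**Definition 2.1** A KKT triple $\bar z=(\bar x,\bar\lambda)$ is a *strict simultaneous solution* if $\bar x$ is a strict local minimizer of (P) and $\bar z$ is a strict local maximizer of (D). It is a *local saddle point* if $\bar x$ is a local minimizer of $L(\cdot,\bar\lambda)$.

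**Definition 2.2** A $C^4$ function $f$ is *4-concave* if $D^4f(x)[d]\le0$ for all $x$ and $d$. A polynomial $f$ is *sos-4-concave* if $-D^4f(x)[d]$ is sos in $(x,d)$.

Every cubic is sos-4-concave. The property is preserved when we subtract squares of quadratic polynomials or even powers of affine functions.

**Lemma 2.3** (Trapezoidal identity) Let $F:R^N\to R^N$ be any $C^3$ map whose Jacobian has symmetric part $\operatorname{diag}(H(z),0)$, with $H(z)$ of order $n$. For $z=(x,\lambda)$ and $w=(y,\nu)$ define $\rho$ by

$$(z-w)^T(F(z)-F(w))=\tfrac12(x-y)^T\big(H(z)+H(w)\big)(x-y)+\rho(z,w). \tag{2.3}$$

If $F$ is quadratic, then $\rho=0$. If $F$ is given by (2.1) with $g$ and $h$ quadratic, then

$$\rho(z,w)=\rho_f(x,y):=-\tfrac12\int_0^1t(1-t)\,D^4f(y+t(x-y))[x-y]\,dt. \tag{2.4}$$

The function $\rho_f$ is nonnegative if $f$ is 4-concave, and sos if $f$ is sos-4-concave.

**Proof** Let $\theta(t):=(z-w)^TF(w+t(z-w))$. Integration by parts gives

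$$\theta(1)-\theta(0)=\tfrac12\big(\theta'(0)+\theta'(1)\big)-\tfrac12\int_0^1t(1-t)\theta'''(t)\,dt,$$

so $\rho$ is the last term. Quadratic terms of $F$ do not contribute to $\theta'''$. Under quadratic constraints $F-(\nabla f,0,0)$ is quadratic, which gives (2.4) and the sign assertion. For polynomial $f$, Gaussian quadrature writes (2.4) as a finite nonnegative combination of the polynomials $-D^4f(y+t_k(x-y))[x-y]$. These are sos when $f$ is sos-4-concave. □

The next lemma takes the place of the second order assumptions of [5].

**Lemma 2.4** (Minimality of the Lagrangian) Let $f$, $g$ and $h$ be $C^1$, and let $\bar z$ be a strict simultaneous solution. Then $\bar\lambda$ is the only multiplier at $\bar x$, and $\bar x$ is a strict local minimizer of $L(\cdot,\bar\lambda)$.

**Proof** The multipliers at $\bar x$ form a convex set, and each gives a feasible point of (D) with value $f(\bar x)$. Strictness in (D) therefore makes $\bar\lambda$ unique.

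Let $J:=\{i\mid\bar u_i>0\}$. Let $e(x)\in R^{m+q}$ have components $g_i(x)$ for $i\in J$, $\max\{g_i(x),0\}$ for $i\notin J$, and $h(x)$. Put

$$\sigma(x):=|e(x)|,\qquad X:=\{x\mid\sigma(x)=0\},\qquad \ell(x):=L(x,\bar\lambda)-f(\bar x).$$

No nontrivial combination of the active constraint gradients vanishes if its coefficients for the inequalities outside $J$ are nonnegative. Otherwise a small multiple of these coefficients could be added to $\bar\lambda$. This is the Mangasarian-Fromovitz condition for the system defining $X$; compare [5, (2.10)] and [10]. By Robinson's theorem [14] it implies $\operatorname{dist}(x,X)\le c\,\sigma(x)$ near $\bar x$ for some constant $c$.

Points of $X$ are feasible for (P), and $\ell=f-f(\bar x)$ on $X$. Since $\nabla\ell(\bar x)=0$, comparison of $x$ with a nearest point of $X$ shows that for every $\varepsilon>0$

$$\ell(x)\ge-\varepsilon\sigma(x)\quad\text{for all $x$ sufficiently near $\bar x$}. \tag{2.5}$$

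Choose $\varepsilon>0$ and then a closed ball $B$ about $\bar x$ such that:

- $9\varepsilon\le\bar u_i$ for $i\in J$;
- (2.5) holds on $B$, and $\ell>0$ on $(X\cap B)\setminus\{\bar x\}$;
- $\bar z$ is the only feasible point of (D) with $x\in B$, $|\lambda-\bar\lambda|\le9\varepsilon$ and $L\ge f(\bar x)$.

By compactness there is $\eta>0$ such that $\ell>0$ at all boundary points of $B$ where $\sigma\le\eta$. Let

$$\omega(s):=\frac{8\varepsilon}{\eta}\max\{s-\eta/2,\,0\}^2,\qquad a:=\sup\Big\{-\frac{\ell(x)+\omega(\sigma(x))}{\sigma(x)}\ \Big|\ x\in B,\ 0<\sigma(x)\le\eta\Big\}.$$

Then $a\le\varepsilon$. Suppose that $a>0$, and let $x^*$ be a limit point of a maximizing sequence. If $\sigma(x^*)=0$, then $x^*\in X$ and $\ell(x^*)\le0$, so $x^*=\bar x$. This contradicts (2.5) with $a/2$ in place of $\varepsilon$. Hence $s:=\sigma(x^*)>0$ and the supremum is attained at $x^*$.

Since $\ell(x^*)<0$, the point $x^*$ is interior to $B$. Since $\omega(\eta)=2\varepsilon\eta$, (2.5) gives $s<\eta$. Thus $x^*$ is an unconstrained local minimizer of $\ell+a\sigma+\omega(\sigma)$, with value zero. Its stationarity says that $\nabla_xL(x^*,\lambda^*)=0$ for

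$$\lambda^*:=\bar\lambda+(a+\omega'(s))\,e(x^*)/s .$$

We have $|\lambda^*-\bar\lambda|\le9\varepsilon$ and $u^*\ge0$. By convexity of $\omega$,

$$L(x^*,\lambda^*)-f(\bar x)=\ell(x^*)+(a+\omega'(s))s=s\omega'(s)-\omega(s)\ge0 .$$

This contradicts the choice of $B$.

Therefore $a\le0$, and $\ell\ge0$ on the neighborhood $\{x\in B\mid\sigma(x)\le\eta/2\}$ of $\bar x$. Any other zero of $\ell$ close to $\bar x$ would be stationary for $\ell$ and would violate strictness in (D). □

**Theorem 2.5** (Characterization and uniqueness) Let $f$ be 4-concave and let $g$ and $h$ be quadratic. A KKT triple $\bar z$ is a strict simultaneous solution if and only if $H(\bar z)\succ0$ and $\bar\lambda$ is the only multiplier at $\bar x$. In that case no other KKT triple has a positive semidefinite Hessian. In particular, there is at most one strict simultaneous solution.

**Proof** (Necessity) By Lemma 2.4 the multiplier is unique and $H(\bar z)\succeq0$. Suppose that $H(\bar z)d=0$, and let $\varphi(t):=L(\bar x+td,\bar\lambda)-f(\bar x)$. Then $\varphi(0)=\varphi'(0)=\varphi''(0)=0$, and local minimality forces $\varphi'''(0)=0$. Since $\varphi''''\le0$, we get $\varphi\le0$. The minimum is strict, so $d=0$.

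(Sufficiency) This part holds for any $C^2$ data and is essentially [5, Theorem 3.7]. For $\lambda$ near $\bar\lambda$, the function $L(\cdot,\lambda)$ is strictly convex on a fixed ball about $\bar x$. Nearby feasible points $x\ne\bar x$ of (P) therefore satisfy $f(x)\ge L(x,\bar\lambda)>f(\bar x)$. Nearby feasible points of (D) satisfy $L(x,\lambda)\le L(\bar x,\lambda)\le f(\bar x)$. Equality throughout requires that $x=\bar x$ and that $\lambda$ be a multiplier.

(Uniqueness) For any KKT triple $z$ we have $(z-\bar z)^T(F(z)-F(\bar z))=-z^TF(\bar z)-\bar z^TF(z)\le0$. Lemma 2.3 gives

$$(x-\bar x)^T\big(H(z)+H(\bar z)\big)(x-\bar x)\le0. \tag{2.6}$$

If $H(z)\succeq0$, then $x=\bar x$ and hence $\lambda=\bar\lambda$. □

## 3. Exact semidefinite formulation of simultaneous local solutions

We first treat problem (2.2) for an arbitrary closed convex cone $K$ and a polynomial map $F$ that need not come from a program. We assume:

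**(A)** The map $F(x,\lambda)$ is affine in $\lambda$, its Jacobian has symmetric part $\operatorname{diag}(H(z),0)$, and the polynomial $\rho$ of (2.3) is sos.

The variable $\lambda$ may be absent. With this choice every quadratic map satisfies (A).

Choose $\delta\ge\deg F$ from the set $\{2,3,5,7,9,\dots\}$ consisting of $2$ and the odd integers above it, and let $r:=\lfloor(\delta+1)/2\rfloor$. The unknown of the following program is a linear functional $E$ on the polynomials in $z$ of degree at most $\delta+1$. It acts entrywise on vectors and matrices.

$$\text{(S)}\qquad\begin{array}{lll}\text{minimize}&\gamma(E):=E[z^TF(z)]&\\[2pt] \text{subject to}&\text{(a)}\ \ E[1]=1,\quad E[p^2]\ge0&\text{whenever }\deg p\le r\\[2pt] &\text{(b)}\ \ E[(\tau x-y)^TH(z)(\tau x-y)]\ge0&\text{for all }(\tau,y)\in R^{1+n}\\[2pt] &\text{(c)}\ \ E[z]\in K,\quad E[F(z)]\in K^*.&\end{array}$$

In terms of the values of $E$ on monomials, (a) and (b) are linear matrix inequalities of orders $\binom{N+r}{r}$ and $n+1$. For polyhedral $K$, (S) is thus a semidefinite program, of polynomial size when $\delta$ is fixed. For quadratic $F$ the two orders are $N+1$ and $n+1$. In the case (2.1), $\gamma(E)=E[f-L]$ on the feasible set, so (S) minimizes a linearized gap between (P) and (D).

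We use the abbreviations

$$\hat z=(\hat x,\hat\lambda):=E[z],\qquad\hat F:=E[F],\qquad\hat H:=E[H],$$

$$C:=E[(x-\hat x)(x-\hat x)^T],\qquad G(y):=E[(x-y)^TH(z)(x-y)].$$

For feasible $E$ we have $C\succeq0$, $\hat H\succeq0$ and $G\ge0$.

**Theorem 3.1** (Exactness for complementarity problems) Assume (A).

(i) Every feasible $E$ has $\gamma(E)\ge0$. If $\bar z$ solves (2.2) and $H(\bar z)\succeq0$, then evaluation at $\bar z$ is feasible for (S) with value zero.

(ii) If $E$ is feasible, $\gamma(E)=0$ and $\hat H\succ0$, then $\hat z$ solves (2.2) and $H(\hat z)=\hat H$.

(iii) If (2.2) has a solution $\bar z$ with $H(\bar z)\succeq\mu I$, $\mu>0$, then every feasible $E$ satisfies

$$|\hat x-\bar x|^2\le2\gamma(E)/\mu .$$

For every optimal $E$, the point $\hat z$ then solves (2.2) and $\hat x=\bar x$.

(iv) If $H\succeq0$ throughout $K$, then the solutions of (2.2) are exactly the points $\hat z$ with $E$ feasible and $\gamma(E)=0$.

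**Proof** Apply $E$ to (2.3) in the variable $z$, with $w=(y,\nu)$ fixed. This gives

$$\gamma(E)-w^T\hat F+(w-\hat z)^TF(w)=\tfrac12G(y)+\tfrac12(\hat x-y)^TH(w)(\hat x-y)+\tfrac12\operatorname{tr}(H(w)C)+E[\rho(\cdot,w)]. \tag{3.1}$$

Next apply to (2.3) the product functional defined by $(E\otimes E)[p(z)p'(w)]:=E[p]\,E[p']$. By symmetry the two Hessian terms contribute $\frac12E[G(x)]$ each. Since $G$ is quadratic with quadratic part $y^T\hat Hy$, we have $E[G(x)]=G(\hat x)+\operatorname{tr}(\hat HC)$. Hence

$$2\gamma(E)=2\hat z^T\hat F+G(\hat x)+\operatorname{tr}(\hat HC)+(E\otimes E)[\rho]. \tag{3.2}$$

(i) The first three terms on the right of (3.2) are nonnegative. The polynomial $\rho$ is a sum of squares of polynomials of degree at most $r$. On polynomials of degree at most $r$ in each of $z$ and $w$, the matrix of the form $p\mapsto(E\otimes E)[p^2]$ is the Kronecker square of the positive semidefinite matrix in (a). So the fourth term is nonnegative too. The assertion about $\bar z$ follows by substitution.

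Before proving (ii) and (iii) we show that, for feasible $E$,

$$\gamma(E)=0,\ \ C=0\quad\Longrightarrow\quad\hat z\text{ solves (2.2) and }H(\hat z)=\hat H. \tag{3.3}$$

Call a polynomial $p$ of degree at most $r$ *null* if $E[p^2]=0$. The Cauchy-Schwarz inequality then gives $E[pp']=0$ whenever $\deg p'\le r$. The components of $\xi:=x-\hat x$ are null because $C=0$. If $p$ is null, $\deg p\le r-2$ and $a$ is affine, then $pa$ is null, since $E[(pa)^2]=E[p\cdot pa^2]=0$.

Consequently every monomial in $(\xi,\lambda)$ that contains some $\xi_i$ and has degree at most $\max\{1,r-1\}$ is null. As $\delta=r+\max\{1,r-1\}$, the functional $E$ annihilates every monomial of degree at most $\delta$ that contains some $\xi_i$. Because $F$ and $H$ are affine in $\lambda$, it follows that $\hat F=F(\hat z)$ and $\hat H=H(\hat z)$. Finally, (3.2) gives $\hat z^T\hat F=0$. Together with (c) this proves (3.3).

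(ii) By (3.2), $\operatorname{tr}(\hat HC)=0$. Hence $C=0$ and (3.3) applies.

(iii) Take $w=\bar z$ in (3.1). The left side equals $\gamma(E)-\bar z^T\hat F-\hat z^TF(\bar z)$, which is at most $\gamma(E)$. All terms on the right are nonnegative, and the estimate follows. An optimal $E$ has $\gamma(E)=0$ by (i). Then $\hat x=\bar x$ and $\operatorname{tr}(H(\bar z)C)=0$, so (3.3) applies again.

(iv) One inclusion is (i). Conversely, let $E$ be feasible with $\gamma(E)=0$. By (3.1), $(w-\hat z)^TF(w)\ge w^T\hat F\ge0$ for all $w\in K$. Following Minty [12], put $w=\hat z+t(w'-\hat z)$ with $w'\in K$, divide by $t$ and let $t\downarrow0$. We obtain $(w'-\hat z)^TF(\hat z)\ge0$ for all $w'\in K$, which is equivalent to (2.2). □

**Remark 3.2** With $\lambda$ absent, Theorem 3.1 shows that one semidefinite program finds each of the following whenever it exists:

- a root of a square system of quadratic equations at which the Jacobian has a positive definite symmetric part;
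- a solution of a quadratic complementarity problem that is monotone on $R^N_+$;
- a point at which a cubic $\Phi(x',x'')$ has a strict local minimum in $x'$ and a strict local maximum in $x''$.

For the last item take $F=(\nabla_{x'}\Phi,-\nabla_{x''}\Phi)$. The two diagonal Hessian blocks are definite by the necessity argument of Theorem 2.5.

We now return to (P) and (D).

**Theorem 3.3** (Semidefinite computation of the strict simultaneous solution) Let $f$ be sos-4-concave, let $g$ and $h$ be quadratic, and form (S) from (2.1). If a strict simultaneous solution $\bar z$ exists, then (S) attains the value zero and every optimal $E$ satisfies $E[z]=\bar z$. Whether one exists is decided by $1+m+q$ semidefinite feasibility problems. All these problems have polynomial size when $\deg f$ is bounded.

**Proof** Assumption (A) holds by Lemma 2.3. The first assertion follows from Theorems 2.5 and 3.1(iii).

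Consider the system obtained from (a), (b), (c) by replacing $E[1]=1$ with $E[1]\ge1$ and adding $\gamma(E)\le0$ and $E[H]\succeq I$. By scaling and Theorem 3.1(i),(ii), the points $E[z]/E[1]$ given by its solutions are exactly the KKT triples with positive definite Hessian. The first problem tests this system for feasibility.

Suppose it is feasible. By (2.6) all these triples have the same $x$. The multiplier set at $x$ is convex, and positive definiteness is an open condition. So the multiplier fails to be unique exactly when, for some $j$, the system has two solutions $E,E'$ with $E[1]=E'[1]$ and $E[\lambda_j]\ge E'[\lambda_j]+1$. These are the other $m+q$ problems, and Theorem 2.5 completes the proof. □

For affine constraints and degree at most four, the Hessian may be singular.

**Theorem 3.4** (Singular Hessians under affine constraints) Let $g$ and $h$ be affine. Let $\deg f\le4$, and let the homogeneous quartic part $f_4$ of $f$ be minus a sum of squares. Then the set $Z$ of KKT triples with positive semidefinite Hessian is the convex set

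$$Z=\{E[z]\mid E\text{ is feasible for (S) and }\gamma(E)=0\}.$$

If a local saddle point exists, then every relative interior point of $Z$ is one. In particular, if there are no constraints and $f$ has a local minimizer, then every relative interior optimal solution of (S) yields a local minimizer.

**Proof** Write $f_4=-\sum_ks_k^2$ with quadratic forms $s_k(\xi)=\xi^TQ_k\xi$, $Q_k$ symmetric. By (2.4), $\rho=2\sum_ks_k(x-y)^2$. One inclusion is Theorem 3.1(i). For the other, let $E$ be feasible with $\gamma(E)=0$, so that all terms of (3.2) vanish.

Put $\xi:=x-\hat x$ and expand $f=\sum_{j=0}^4f_j(\xi)$ into homogeneous parts. Translation does not change $f_4$. Since $E[\xi]=0$,

$$0=(E\otimes E)[s_k(x-y)^2]=2E[s_k(\xi)^2]+2\big(E[s_k(\xi)]\big)^2+4\operatorname{tr}(Q_kCQ_kC).$$

All three terms are nonnegative, so $s_k(\xi)$ is null. Therefore

$$E[\nabla f_4(\xi)]=0,\qquad E[\nabla^2f_4(\xi)]=-2\sum_kE[\nabla s_k\nabla s_k^T]\preceq0 .$$

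The second relation gives $H(\hat z)\succeq\hat H\succeq0$.

The nonnegative function $G$ vanishes at $\hat x$, so $\nabla G(\hat x)=0$. By Euler's identity this reads

$$0=E[H\xi]=E[\nabla f_2]+2E[\nabla f_3]+3E[\nabla f_4].$$

The first and last terms vanish, so $E[\nabla f_3]=0$ and $E[\nabla f]=\nabla f(\hat x)$. The rest of $F$ is affine, so $\hat F=F(\hat z)$. With (c) and $\hat z^T\hat F=0$, this shows that $\hat z\in Z$.

Now let $\bar z$ be a local saddle point, so that $\bar z\in Z$. Put $\ell:=L(\cdot,\bar\lambda)$ and $V:=\ker\nabla^2f(\bar x)$. For $d\in V$, the polynomial $\varphi$ in the proof of Theorem 2.5 is nonpositive everywhere and nonnegative near zero. It therefore vanishes identically. Thus $\ell$ is constant on $\bar x+V$, and $f_4=0$ on $V$. Points of $\bar x+V$ near $\bar x$ are local minimizers of $\ell$, so the polynomial map $\nabla\ell$ vanishes on all of $\bar x+V$.

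By (2.6), every $z\in Z$ has $x\in\bar x+V$. The affine function $L(\cdot,\lambda)-\ell$ then has zero gradient at $x$ and is constant. Each $d\in V$ maximizes $f_4$, so $\nabla^2f_4(d)\preceq0$. Hence $\nabla^2f$ is concave on $\bar x+V$ in the semidefinite order.

A relative interior point of $Z$ can be written as $z=(1-t)\bar z+tz'$ with $z'\in Z$ and $0\le t<1$. Then $\nabla^2f(x)\succeq(1-t)\nabla^2f(\bar x)$, which is positive definite on $V^\perp$. Since $\ell$ is constant and stationary on $x+V$, Taylor's formula in the directions of $V^\perp$ shows that $x$ is a local minimizer of $\ell$, and hence of $L(\cdot,\lambda)$. The last assertion follows because linear maps preserve relative interiors of convex sets. □

For a cubic, the set where the Hessian is positive semidefinite is convex, and it plays a central part in [1]. For the quartics of Theorem 3.4 that set is intractable, although (S) describes its stationary points exactly.

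**Proposition 3.5** (Intractability of the region of convexity) For quartics whose homogeneous quartic part is minus a sum of squares, it is NP-hard to decide whether the Hessian is positive semidefinite at some point.

**Proof** Take a 3-SAT formula and represent its literals by $\pm x_i$. Let $a_j(x)$ be one plus the sum of the three literals of clause $j$, and put

$$f(x,y,w):=\sum_i\big(x_i^2+3x_iy_i+y_i^2-x_i^2y_i^2\big)+\sum_jw_j^2a_j(x).$$

The Hessian has the diagonal entries $2a_j(x)$ and the principal blocks

$$\begin{bmatrix}2-2y_i^2&3-4x_iy_i\\3-4x_iy_i&2-2x_i^2\end{bmatrix}.$$

Suppose it is positive semidefinite. Then $|x_i|,|y_i|\le1$ and

$$3-4|x_iy_i|\le2\sqrt{(1-x_i^2)(1-y_i^2)}\le2-2|x_iy_i|,$$

so $|x_i|\ge\frac12$. Since every $a_j(x)\ge0$, the signs of the $x_i$ satisfy the formula. Conversely, let $w=0$ and $x_i=y_i=\pm\sqrt3/2$, with the signs of a satisfying assignment. The Hessian there is diagonal with positive entries. □

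## 4. Characterization of the classes of programs for which strict local duality is tractable

Exact semidefinite feasibility is not known to be decidable in polynomial time, so in the Turing model we study approximation. In the manner of Schaefer [15], we classify problems by the building blocks they may use.

Fix finite sets $\mathcal F$ and $\mathcal G$ of rational polynomials. A *program over* $(\mathcal F,\mathcal G)$ has rational data and an objective presented as

$$f(x)=f^0(x)+\sum_jc_j\,p_j(A_jx+b_j),\qquad c_j\ge0,\quad p_j\in\mathcal F, \tag{4.1}$$

where $f^0$ is cubic. Each constraint function is presented in the same way, with a quadratic in place of $f^0$ and with $\mathcal G$ in place of $\mathcal F$. Given a positive integer $\kappa$ in binary, call a KKT triple *$\kappa$-bounded* if $|z|\le\kappa$ and $H(z)\succeq I/\kappa$.

**Problem** SIM$(\mathcal F,\mathcal G)$. Given $\kappa$ and a program over $(\mathcal F,\mathcal G)$ that has a $\kappa$-bounded strict simultaneous solution, find a rational point within $1/\kappa$ of the $x$-part of a strict simultaneous solution.

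**Theorem 4.1** (Polynomial time approximation) Fix a degree bound and a finite set $\mathcal F$ of 4-concave rational polynomials. Let $g$ and $h$ be quadratic, and let $f$ have the form (4.1), where $f^0$ may be any sos-4-concave polynomial within the degree bound. Let all data be rational. If a $\kappa$-bounded KKT triple $\bar z$ exists, then a rational point within $1/\kappa$ of $\bar x$ can be computed in time polynomial in the length of the data and $\log\kappa$.

**Proof** The degree $\delta$ is fixed, so a functional $E$ with $E[1]=1$ is a vector of polynomially many numbers. Below, $M\ge1$ denotes a sufficiently large a priori bound whose logarithm is polynomial in the input length. It does not depend on the tolerance $\eta\in(0,1)$.

For each $j$ choose an open rational cube $U_j$, of polynomial encoding length, that contains $A_jx+b_j$ whenever $|x|\le\kappa$. Let $\mathcal C_\eta$ be the convex set of all $E$ with $E[1]=1$ such that:

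1. the value of $E$ on each monomial is at most $\kappa^{\delta+1}+1$ in absolute value;
2. the matrices in (a) and (b) are $\succeq-\eta I$;
3. $\gamma(E)\le\eta$, and each scalar equation or inequality in (c) is violated by at most $\eta$;
4. $c_jE[\rho_{p_j}(A_jx+b_j,\,y)]\ge-\eta$ for all $j$ and all $y\in U_j$.

Evaluation at $\bar z$ satisfies condition 1 with slack one, and conditions 2–4 with $\eta=0$. Conditions 2–4 are families of linear inequalities whose coefficient vectors have norm at most $M$. Thus $\mathcal C_\eta$ is bounded and contains a ball of radius $\eta/M$.

Violated inequalities in conditions 1–3 can be found in polynomial time by linear algebra. For a fixed number of variables and fixed degree, one can decide in polynomial time whether a system of strict polynomial inequalities is solvable, and find a rational solution if it is [3]. This handles condition 4, since $\mathcal F$ is fixed. The ellipsoid method [6] therefore finds a rational $E\in\mathcal C_\eta$ in time polynomial in the input length and $\log(1/\eta)$.

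Identity (3.1) uses only $E[1]=1$. With $w=\bar z$ it gives

$$\frac{|\hat x-\bar x|^2}{2\kappa}\le\gamma(E)-\bar z^T\hat F-\hat z^TF(\bar z)-\tfrac12G(\bar x)-\tfrac12\operatorname{tr}(H(\bar z)C)-E[\rho_f(\cdot,\bar x)].$$

By condition 3, each of the first three terms on the right is at most $M\eta$. So are the next two, since condition 2 gives $G(\bar x)\ge-\eta(1+\kappa^2)$ and $C\succeq-\eta(1+|\hat x|^2)I$. For the last term, (2.4) gives

$$\rho_f(x,\bar x)=\rho_{f^0}(x,\bar x)+\sum_jc_j\,\rho_{p_j}(A_jx+b_j,\,A_j\bar x+b_j).$$

Condition 4 controls the sum. The sos polynomial $\rho_{f^0}(\cdot,\bar x)$ has a Gram matrix $Q\succeq0$ in the monomials of degree at most $r$, so $E[\rho_{f^0}(\cdot,\bar x)]\ge-\eta\operatorname{tr}Q$.

To bound this trace, let $W$ be the matrix of integrals of products of those monomials over the unit cube. It is positive definite and rational, of polynomial encoding length, so its least eigenvalue is at least $2^{-\mathrm{poly}}$. Moreover $\operatorname{tr}(QW)$ is the integral of $\rho_{f^0}(\cdot,\bar x)$, which is at most $2^{\mathrm{poly}}$. Hence $\operatorname{tr}Q\le2^{\mathrm{poly}}$, and the last term is also at most $M\eta$.

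Altogether $|\hat x-\bar x|^2\le12\kappa M\eta$. It suffices to take $\eta=1/(12M\kappa^3)$. □

**Theorem 4.2** (Dichotomy) Let $\mathcal F$ and $\mathcal G$ be finite sets of rational polynomials.

(i) If every member of $\mathcal F$ is 4-concave and every member of $\mathcal G$ is quadratic, then each program over $(\mathcal F,\mathcal G)$ has at most one strict simultaneous solution, and SIM$(\mathcal F,\mathcal G)$ is solvable in polynomial time.

(ii) Otherwise, for each $n$ some program over $(\mathcal F,\mathcal G)$ in $n$ variables has at least $2^n$ strict simultaneous solutions, and SIM$(\mathcal F,\mathcal G)$ is NP-hard.

**Proof** Part (i) follows from Theorems 2.5 and 4.1.

For (ii) we first construct a program over $(\mathcal F,\mathcal G)$ in one variable $t$. It will have KKT points at $t=0$ and $t=1$, each with positive Hessian and with no active constraint whose gradient vanishes.

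Suppose some $p\in\mathcal F$ is not 4-concave. Choose rational $a$ and $d$ such that $\varphi(t):=p(a+td)$ has $\varphi''''>0$ on $[0,1]$. Let $\psi$ be $\varphi$ minus the cubic that matches its values and first derivatives at $0$ and $1$. By the Hermite remainder formula, $\psi$ is $t^2(1-t)^2$ times a polynomial that is positive on $[0,1]$. The unconstrained minimization of $\psi$ is the required program.

Suppose instead that some $p\in\mathcal G$ has degree at least three. Since $D^3p(a)[d]$ is odd in $d$ and not identically zero, we can choose rational $a$ and $d$ such that $\varphi(t):=p(a+td)$ has $\varphi'''<0$ on $[0,1]$. Subtract from $\varphi$ its quadratic Taylor polynomial at $0$. The result is negative at $t=1$, so a positive rational multiple $\chi$ of it has $\chi(1)=-2$. Take the program

$$\text{minimize}\ \ \tfrac12(t-1)^2\quad\text{subject to}\quad t+\chi(t)\le0 .$$

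At $t=0$ the constraint is active, with gradient $1$ and multiplier $1$. At $t=1$ it is inactive. The Hessian of the Lagrangian equals $1$ at both points.

Now take $n$ independent copies, in variables $t_1,\dots,t_n$, and add their objectives. By the sufficiency part of Theorem 2.5, which holds for all $C^2$ data, each $t\in\{0,1\}^n$ gives a strict simultaneous solution. These are all $\kappa$-bounded for some $\kappa=O(n)$ with $\kappa\ge4$.

Given a 3-SAT formula, represent its literals by $t_i$ and $1-t_i$, and add the constraints

$$t_i(1-t_i)\le\tfrac18\ \ \text{for each }i,\qquad\text{(sum of its literals)}\ge\tfrac12\ \ \text{for each clause}. \tag{4.2}$$

At a satisfying assignment these constraints are inactive, so it remains a $\kappa$-bounded strict simultaneous solution. Every feasible point has $t_i<\frac16$ or $t_i>\frac56$ for each $i$, and rounding it satisfies the formula. Any point within $\frac14$ of it rounds to the same assignment. Running a polynomial time algorithm for SIM$(\mathcal F,\mathcal G)$ up to its time bound, and checking the rounded output, would therefore decide 3-SAT. □

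Theorem 4.1 does not cover 4-concave objectives in general, only those of the form stated there. For the others Theorem 2.5 still gives uniqueness, but we do not know the complexity.

Our last result shows that the decision procedure of Theorem 3.3 depends on asking for both problems at once, and that the restriction on the constraints in Theorem 3.4 matters.

**Proposition 4.3** (Intractability of weaker requirements) For programs with quadratic objective and constraints, it is NP-hard to decide whether some KKT triple has any prescribed one of the following properties:

(i) it is a strict local solution of (P);

(ii) it is a strict local solution of (D);

(iii) it is a strict local solution of (P) and a local solution of (D);

(iv) it is a local saddle point.

**Proof** We again add (4.2) to $n$ copies of a small program. A KKT triple is feasible, so its existence implies satisfiability. It remains to show that a satisfying assignment gives a triple with the required property.

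For (i), (iii) and (iv), use the objective $0$ and the constraint $t(1-t)=0$, and take all multipliers zero. The feasible set is finite and $L(\cdot,0)=0$, which gives (i) and (iv). At nearby feasible points of (D), stationarity gives $|v|\le c_1|u|$. Inactivity of (4.2) gives $u^Tg\le-c_2|u|$ there, with $c_2>0$. Hence $L\le(c_1|h(t)|-c_2)|u|\le0$ locally, which gives (iii).

For (ii), put $y:=2t-1$ and use

$$\text{minimize}\ \ \tfrac12(s^2-y^2)\quad\text{subject to}\quad 2s-y\ge3,\ \ 2s+y\ge3 .$$

The points $(s,y)=(2,\pm1)$ are KKT points. At each, one constraint is active, with multiplier $1$ and normal $b=(2,\mp1)$. The Hessian is $H=\operatorname{diag}(1,-1)$, and $b^TH^{-1}b=3$. In the combined program the active gradients are therefore independent, and the inverse Hessian is positive definite on their span. By [5, Theorem 2.2] the second order sufficient condition for (D) holds, so the triple is a strict local maximizer of (D). □

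## References

1. A. A. Ahmadi & J. Zhang: "Complexity aspects of local minima and related notions", *Advances in Mathematics* 397, 2022, 108119.
2. A. A. Ahmadi & J. Zhang: "On the complexity of finding a local minimizer of a quadratic function over a polytope", *Mathematical Programming* 195, 2022, 783-792.
3. S. Basu, R. Pollack & M.-F. Roy: "On the combinatorial and algebraic complexity of quantifier elimination", *Journal of the ACM* 43, 1996, 1002-1045.
4. K. Dvijotham, S. Low & M. Chertkov: "Solving the power flow equations: A monotone operator approach", arXiv preprint, 2015.
5. O. Fujiwara, S.-P. Han & O. L. Mangasarian: "Local duality of nonlinear programs", Computer Sciences Technical Report 463, University of Wisconsin-Madison, 1982.
6. M. Grötschel, L. Lovász & A. Schrijver: "Geometric algorithms and combinatorial optimization", Springer, Berlin, 1988.
7. S.-P. Han & O. L. Mangasarian: "Conjugate cone characterization of positive definite and semidefinite matrices", *Linear Algebra and Its Applications* 56, 1984, 89-103.
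8. J. W. Helton & J. Nie: "Semidefinite representation of convex sets", *Mathematical Programming* 122, 2010, 21-64.
9. A. Juditsky & A. Nemirovski: "On well-structured convex-concave saddle point problems and variational inequalities with monotone operators", *Optimization Methods and Software* 37, 2022, 1567-1602.
10. J. Kyparisis: "On uniqueness of Kuhn-Tucker multipliers in nonlinear programming", *Mathematical Programming* 32, 1985, 242-246.
11. J. B. Lasserre: "Convexity in semialgebraic geometry and polynomial optimization", *SIAM Journal on Optimization* 19, 2009, 1995-2014.
12. G. J. Minty: "Monotone (nonlinear) operators in Hilbert space", *Duke Mathematical Journal* 29, 1962, 341-346.
13. J. Nie: "The hierarchy of local minimums in polynomial optimization", *Mathematical Programming* 151, 2015, 555-583.
14. S. M. Robinson: "Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems", *SIAM Journal on Numerical Analysis* 13, 1976, 497-513.
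15. T. J. Schaefer: "The complexity of satisfiability problems", *Proceedings of the Tenth ACM Symposium on Theory of Computing*, 1978, 216-226.
16. N. Z. Shor: "Quadratic optimization problems", *Soviet Journal of Computer and Systems Sciences* 25, 1987, 1-11.
17. P. Wolfe: "A duality theorem for nonlinear programming", *Quarterly of Applied Mathematics* 19, 1961, 239-244.
18. "The computational landscape of constrained cubic regularization and quadratic programming", arXiv:2612.28880, 2026.
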